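\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cc}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{An elementary proof of the fast rate of convergence\\ in high dimensional linear discriminant analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girard obtained fast rates for the excess risk of two linear discriminant rules, which select features with the universal threshold and with the false discovery rate (FDR) threshold. His argument uses a geometric study of Gaussian measures in the plane, an oracle inequality of Donoho and Johnstone, and the long theorem of Abramovich, Benjamini, Donoho and Johnstone on FDR thresholding. We prove both bounds, in a slightly stronger form, without any of these. The main tools are a second order Taylor inequality and Chernoff's bound. Two details in the printed definition of the procedures need correcting, and we show by example that both corrections are necessary.
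\end{abstract}

\section{Introduction}

An observation $x\in\R^p$ is drawn from $P_0=\mathcal N(\mu_0,C)$ or from $P_1=\mathcal N(\mu_1,C)$, where $C$ is positive definite and $\mu_0\ne\mu_1$. A rule $g:\R^p\to\{0,1\}$ guesses which, and its error is
\[
\Cc(g)=\tfrac12\big(P_1(g=0)+P_0(g=1)\big).
\]
Put $m_{10}=\mu_1-\mu_0$, $s_{10}=(\mu_1+\mu_0)/2$ and $F_{10}=C^{-1}m_{10}$. The smallest error $\Cc^*$ is attained by the rule $\one\{\langle F_{10},x-s_{10}\rangle\ge0\}$. We study the excess risk $\E[\Cc(g)-\Cc^*]$ of
\begin{equation}\label{gdef}
g(x)=\one\{\langle \hat F_{10},x-\hat s_{10}\rangle\ge0\},
\end{equation}
where $\hat F_{10}$ and $\hat s_{10}$ are computed from $n$ labelled observations, and $p$ may be much larger than $n$.

Throughout, $\|\cdot\|$ is the Euclidean norm and
\[
\theta=C^{-1/2}m_{10}=C^{1/2}F_{10},\qquad \Delta=\|\theta\|.
\]
Thus $\Delta$ is the quantity written $\|F_{10}\|_{L_2(P_C)}$ in \cite{Gir}. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $G(t)=2\Phi(-t)$. Recall that $G(t)\le e^{-t^2/2}$ for $t\ge0$. The letter $c$ denotes universal constants.

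Our aim is a short and complete proof of the main result of Girard \cite[Theorem 3.1]{Gir}, which is Theorem \ref{main} below. It says that if $\theta$ is sparse and $\Delta$ is bounded below, then thresholding gives a fast rate. For example, the universal threshold gives the rate $\log(p)/n$ when the classes have comparable sizes and $\theta$ has a bounded number of nonzero entries.

High dimensional linear discrimination has been studied in \cite{BL,FF,SWDW,LPR,CZ}, among other papers. The exact formula for the error of a linear rule is classical, and fast rates for other rules are obtained in \cite{LPR,CZ} by bounding the excess risk quadratically in the estimation error. Our Lemma \ref{geom} is an inequality of this known type, and it treats $\hat s_{10}$ as in \cite[Lemma 5.1]{Gir}. The idea of Lemma \ref{coord}, comparing the risk of a threshold rule with its risk at zero through a second derivative, goes back to Donoho and Johnstone \cite{DJa}.

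Most of the difficulty lies in the FDR threshold, for which \cite{Gir} quotes Theorem 1.1 of Abramovich, Benjamini, Donoho and Johnstone \cite{ABDJ} and the minimax evaluation in \cite{DJb}. The proof in \cite{ABDJ} analyses a penalized estimator and then transfers the result to the FDR rule; see also Wu and Zhou \cite{WZ} for penalized estimators. Jiang and Zhang \cite{JZ} use Gaussian concentration instead, but their Lipschitz condition excludes the hard thresholding needed here. From \cite{ABDJ,JZ} we keep the idea of bounding the number of discoveries by an exponential inequality for exceedance counts. Our simplification is to bound the loss directly at two deterministic thresholds, one for the selected coordinates and one for the others. This needs no penalized estimator, no lower bound on the number of discoveries and no minimax theory, and it takes about a page. The estimated variances are handled by one bound on their Laplace transform.

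Section \ref{sec:neg} defines the procedures and explains the two corrections. Section \ref{sec:main} states the theorem and compares it with the printed version. Section \ref{sec:concl} concludes, and all proofs are in Section \ref{sec:proofs}.

\section{Inconsistency of the procedures when the thresholds are read literally}\label{sec:neg}

As in \cite[Section 3]{Gir}, $C$ is diagonal, with entries $\sigma^2[i]$. For $j=0,1$ we observe $n_j\ge3$ draws $X^j_l$ from $P_j$, all independent, and $n=n_0+n_1$. Part $A$ consists of the draws with $l<n_j/2$ and part $B$ of the others. In class $j$ they have sizes $n_j^A=\lceil n_j/2\rceil-1$ and $n_j^B=\lfloor n_j/2\rfloor+1$, and means $\bar\mu_j^A$ and $\bar\mu_j^B$. Let $\hat\sigma_j^2[i]$ be the unbiased variance of feature $i$ in part $B$ of class $j$. Set
\[
\hat s_{10}=\frac{\bar\mu_1^A+\bar\mu_0^A}2,\qquad
\bar m_{10}=\bar\mu_1^B-\bar\mu_0^B,\qquad
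\hat\sigma^2[i]=\frac{(n_0-1)\hat\sigma_0^2[i]+(n_1-1)\hat\sigma_1^2[i]}{n-1}.
\]
The covariance of $C^{-1/2}\bar m_{10}$ is $I_p/N$, where
\[
N=\big(1/n_0^B+1/n_1^B\big)^{-1},\qquad \tfrac14\min(n_0,n_1)\le N\le\min(n_0,n_1).
\]

\paragraph{Definition of procedures.}
Both procedures use the rule \eqref{gdef} with
\[
\hat F_{10}[i]=\frac{\bar m_{10}[i]}{\hat\sigma^2[i]}\,\one\{i\in\hat I\}.
\]
The set $\hat I$ depends on a scale $\nu>0$.

\medskip\noindent\emph{Procedure 1: universal threshold.} Take
\[
\hat I=\big\{i:\ \sqrt\nu\,|\bar m_{10}[i]|/\hat\sigma[i]>\sqrt{2\log p}\big\}.
\]

\noindent\emph{Procedure 2: FDR threshold \cite{BH}.} Let $c_0/\log p\le b_p<1/2$, where $c_0>0$ is fixed, and define $t_1>\dots>t_p$ by $G(t_k)=b_pk/p$. As in point 2 of Girard's theorem, the selection uses the true variances. Put $T_i=\sqrt\nu\,\bar m_{10}[i]/\sigma[i]$ and
\[
M_k=\#\{i:|T_i|\ge t_k\},\qquad \hat k=\max\{k:M_k\ge k\},
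\]
with $\hat k=0$ if there is no such $k$. Then $\hat I$ consists of the indices of the $\hat k$ largest $|T_i|$.

\medskip
The printed definitions in \cite{Gir} take $\nu=n$. They also use a strict inequality in Procedure 2, which discards the last of the $\hat k$ discoveries. Either detail destroys consistency in an example that satisfies all the assumptions of the theorem.

\begin{proposition}\label{neg}
Let $n_0=n_1\to\infty$, $p=n^2$, $C=I_p$, $m_{10}=(1,0,\dots,0)$ and $b_p=1/10$, so that $\Cc^*=\Phi(-1/2)$.
\begin{enumerate}
\item If $\nu=n$, then $\E[\Cc(g)]\to1/2$ for both procedures, whether or not the last discovery is discarded.
\item If $\nu=N$ and the last discovery of Procedure 2 is discarded, then $\Cc(g)=1/2$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

\paragraph{General comments.}
The proof in \cite{Gir} shows what is intended. It takes the covariance of $C^{-1/2}\bar m_{10}$ to be $I_p/n$, so its $n$ plays the role of $N$. It also applies \cite{ABDJ}, where all $\hat k$ discoveries are kept. We therefore take $\nu=N$ and keep all discoveries. Proposition \ref{neg} serves only to justify this reading, and is not used in the proof of the theorem.

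\section{Fast rate of convergence for the two discrimination rules}\label{sec:main}

For $0<q<2$, let $\Omega_q(R,r)$ be the set of pairs $(P_0,P_1)$ as above with $\sum_i|\theta_i|^q\le R^q$ and $\Delta\ge r$.

\begin{theorem}\label{main}
Let $\nu=N$.
\begin{enumerate}
\item Suppose that $p\ge2$, $\log p\le\sqrt n/20$ and $0<r\le\Delta\le R$. There is a constant $c(R)$, depending only on $R$, such that Procedure 1 satisfies
\begin{equation}\label{bound1}
\E[\Cc(g)-\Cc^*]\le\frac{c(R)}{rN}\Big(\log p+\sum_{i=1}^p\min(N\theta_i^2,\log p)\Big).
\end{equation}
\item Fix $0<q<2$ and $R,\delta>0$. Let $p\to\infty$, and suppose that $S=R^qN^{q/2}$ lies in $[\log^3p,\ p^{1-\delta}]$. For all $r>0$, Procedure 2 satisfies
\begin{equation}\label{bound2}
\sup_{\Omega_q(R,r)}\E[\Cc(g)-\Cc^*]\le\frac{c(b_p)}{2r}\,R^q\Big(\frac{2\log(p/S)}{N}\Big)^{1-q/2},
\qquad c(b_p)=1+\frac{b_p}{1-b_p}+o(1),
\end{equation}
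where $o(1)$ does not depend on $r$. The same holds if $\hat\sigma$ is replaced by $\sigma$ in $\hat F_{10}$.
\end{enumerate}
\end{theorem}

\noindent\emph{Comments about point 1.} Let $\mathcal R(\theta,N)=\sum_i\min(N\theta_i^2,1)$. For $p\ge3$, the right side of \eqref{bound1} is at most
\[
\frac{c(R)}r\,\frac{\log p}N\,\big(1+\mathcal R(\theta,N)\big).
\]
This is the bound of \cite{Gir}, without its remainder term. The assumption made there is $\log p=o(\sqrt n)$.

\medskip\noindent\emph{Comments about point 2.} The assumption in \cite{Gir} is $\eta_p^q\in[p^{-1}\log^5p,\,p^{-\delta}]$ with $\eta_p=p^{-1/q}R\sqrt N$ (the exponent $-1/q$ is misprinted as $-1/p$). This says $S\in[\log^5p,\,p^{1-\delta}]$. With $L=\log(p/S)\ge\delta\log p$, the printed bound is
\begin{equation}\label{printed}
\frac{c(b_p)}{2r}\Big(\frac{L}{2R\sqrt N}\Big)^{2-q}.
\end{equation}
The ratio of the right side of \eqref{bound2} to \eqref{printed} is $R^2(8/L)^{1-q/2}$, which tends to zero. So \eqref{bound2} is the stronger bound.

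\medskip\noindent\emph{Comments about the sample size.} If $n_0$ and $n_1$ are comparable, then $N\le n=O(N)$. The two comparisons above then give the printed bounds with the total size $n$ in both hypotheses and conclusions: $\mathcal R(\theta,N)\le\mathcal R(\theta,n)$, $S$ changes by a bounded factor, and $L$ by a bounded amount. In general $N$ cannot be replaced by $n$, since observations from class 1 give no information on $\mu_0$.

\section{Conclusions}\label{sec:concl}

Both fast rates follow from one inequality for linear rules and three inequalities for a single Gaussian coordinate. Step 3 below is also a self-contained risk bound for FDR hard thresholding over $\ell^q$ balls, with the constant $c(b_p)$ of Girard's statement. The theorem of \cite{ABDJ} contains more, namely other losses, weak $\ell^q$ balls, lower bounds, and the constant $1+o(1)$ when $b_p\le1/2$. The classification theorem does not need these, and we do not reprove them.

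\section{Proofs}\label{sec:proofs}

\subsection{Fundamental inequalities}

\begin{lemma}\label{geom}
Let $g$ be given by \eqref{gdef}. Put $v=C^{1/2}\hat F_{10}$ and $d_0=\langle\hat F_{10},\hat s_{10}-s_{10}\rangle/\|v\|$, with $d_0=0$ if $v=0$. Then
\[
\Cc(g)-\Cc^*\le\frac{\|v-\theta\|^2}{\sqrt{2\pi}\,\Delta}+\frac{d_0^2}8 .
\]
\end{lemma}

\begin{lemma}\label{coord}
Let $y=a+\xi$, with $a\in\R$ and $\xi\sim\mathcal N(0,1)$, and let $t\ge0$. Then
\begin{align}
a^2P(|y|\le t)&\le\min\big(a^2,(t+1)^2\big),\label{miss}\\
\E\big[\xi^2\one\{|y|\ge t\}\big]&\le(t^2+2)G(t)+\min(a^2,1),\label{keep}\\
P(|y|\ge t)&\le G(t)+\min(a^2/u^2,1).\label{count}
\end{align}
In \eqref{count}, $u>0$ is any number such that $x\phi(x)\le u^{-2}$ for all $x\ge t-u$. In particular, $u=1$ is always allowed.
\end{lemma}

\subsection{Proof of Theorem \ref{main}}

Put $a=\sqrt N\theta$ and $y=\sqrt N\,C^{-1/2}\bar m_{10}=a+\xi$, so that $\xi\sim\mathcal N(0,I_p)$. Let $\hat a_i=y_i\one\{i\in\hat I\}$ and
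\begin{equation}\label{split}
\mathcal E=\E\|\hat a-a\|^2=\E\sum_{i\notin\hat I}a_i^2+\E\sum_{i\in\hat I}\xi_i^2 .
\end{equation}
In both points we may assume $r\le\Delta\le R$ and $\log p\le\sqrt n/20$. Indeed, in point 2 we have $\Delta\le\|\theta\|_q\le R$ and $\log p\le S^{1/3}=O(n^{1/3})$.

\medskip\noindent\textbf{Step 1: reduction to $\mathcal E$.}
The ratios $V_i=\hat\sigma^2[i]/\sigma^2[i]$ are independent of $y$, by the independence of Gaussian sample means and variances. Each has the law of $\sum_lw_l\zeta_l^2$, where the $\zeta_l$ are independent standard normal variables, $0<w_l\le2/(n-1)$ and $\sum_lw_l=1-1/(n-1)$. Hence $\E V_i\le1$ and $\E(V_i-1)^2\le6/n$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
\begin{equation}\label{laplace}
\E e^{-sV_i}=\prod_l(1+2sw_l)^{-1/2}\le\exp\Big(-s+\frac{s+2s^2}{n-1}\Big)\le e^{3-s}
\qquad(0\le s\le\sqrt n).
\end{equation}
Markov's inequality with $s=\sqrt n$ gives $P(\min_iV_i<9/10)\le pe^{3-\sqrt n/10}\le c/n$. On this event we bound $\Cc(g)-\Cc^*$ by $1$. Outside it, the identity $\sqrt N(v_i-\theta_i)=\big(\hat a_i-a_i+(1-V_i)a_i\big)/V_i$ gives
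\[
\sqrt N\,\|v-\theta\|\le\tfrac{10}9\big(\|\hat a-a\|+W\big),\qquad W^2=\sum_i(1-V_i)^2a_i^2,
\]
and $\E W^2\le6N\Delta^2/n\le9R^2$. Given part $B$, the variable $d_0$ is centred Gaussian with variance at most $(1/n_0^A+1/n_1^A)/4$. This is at most $1/N$, because $n_j^B\le3n_j^A$. Now apply Lemma \ref{geom} and Minkowski's inequality. Since $(10/9)^2/\sqrt{2\pi}<1/2$ and $R/r\ge1$, we get
\begin{equation}\label{reduction}
\E[\Cc(g)-\Cc^*]\le\frac{(\sqrt{\mathcal E}+3R)^2+cR}{2rN}.
\end{equation}
If $\hat F_{10}$ uses the true variances, the same argument applies with $V_i=1$.

\medskip\noindent\textbf{Step 2: the universal threshold.}
Let $\lambda=\sqrt{2\log p}$. Coordinate $i$ is selected when $|y_i|>\lambda\sqrt{V_i}$, and $G(\lambda\sqrt{V_i})\le p^{-V_i}$. Apply \eqref{miss} and \eqref{keep} conditionally on $V_i$. As $\E(\lambda\sqrt{V_i}+1)^2\le(\lambda+1)^2$,
\[
\E(\hat a_i-a_i)^2\le2\min\big(a_i^2,(\lambda+1)^2\big)+\E\big[(\lambda^2V_i+2)\,p^{-V_i}\big].
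\]
An increasing and a decreasing function of $V_i$ have nonpositive covariance. By \eqref{laplace} with $s=\log p$, the last term is therefore at most $(\lambda^2+2)e^3/p$. Summing over $i$,
\[
\mathcal E\le2\sum_i\min\big(a_i^2,(\lambda+1)^2\big)+e^3(\lambda^2+2).
\]
Together with \eqref{reduction}, this proves \eqref{bound1}.

\medskip\noindent\textbf{Step 3: the FDR threshold.}
Here $T_i=y_i$ and $\sum_i|a_i|^q\le S$, so that
\begin{equation}\label{sparse}
\sum_i\min(a_i^2,x^2)\le Sx^{2-q}\qquad(x>0).
\end{equation}
Write $b=b_p$ and $\tau^2=2\log(p/S)$, and note that $2\delta\log p\le\tau^2\le2\log p$. Since $S\tau^{2-q}\to\infty$ and $S\tau^{2-q}/N=R^q(\tau^2/N)^{1-q/2}$, by \eqref{reduction} it is enough to show that
\begin{equation}\label{goal}
\mathcal E\le\Big(1+\frac b{1-b}+o(1)\Big)S\tau^{2-q}.
\end{equation}
The two sums in \eqref{split} will give the terms $1$ and $b/(1-b)$. From now on $p$ is large, and all estimates are uniform in $a$.

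We first locate the thresholds:
\begin{equation}\label{location}
|t_k-\tau|\le2\qquad\text{whenever } S/\tau^2\le k\le4S .
\end{equation}
Indeed, $e^{\tau^2/2}G(t_k)=bk/S$ lies between $2\delta c_0\tau^{-4}$ and $2$, whereas $e^{\tau^2/2}G(\tau+2)\le e^{-2\tau}$ and $e^{\tau^2/2}G(\tau-2)\ge2e^{\tau^2/2}\phi(\tau-1)\ge e^\tau/3$.

\smallskip\noindent\emph{The unselected coordinates.}
For every $k$, fewer than $k$ unselected coordinates satisfy $|y_i|\ge t_k$. This is clear if $M_k<k$. If $m=M_k\ge k$, then $M_m\ge m$, so $\hat k\ge m$ and all these $m$ coordinates are selected. Using this fact for $k_-=\lceil S/\tau^2\rceil$ and for $k=1$, we get
\[
\sum_{i\notin\hat I}a_i^2\le\sum_ia_i^2\one\{|y_i|<t_{k_-}\}+\frac S{\tau^2}\Big(t_1+\max_i|\xi_i|\Big)^2 .
\]
Here $t_1^2\le2\log(p/b)$, and Jensen's inequality gives $\E\max_i\xi_i^2\le4\log\sum_i\E e^{\xi_i^2/4}=4\log(\sqrt2\,p)$. Both are $O(\tau^2)$. By \eqref{miss}, \eqref{sparse} and \eqref{location},
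\begin{equation}\label{bias}
\E\sum_{i\notin\hat I}a_i^2\le S(\tau+3)^{2-q}+O(S)=(1+o(1))S\tau^{2-q}.
\end{equation}

\noindent\emph{The number of selected coordinates.}
Put
\[
\gamma=\tau^{-1/2},\qquad u=\tau-\sqrt\tau,\qquad
k_+=\Big\lceil\frac{Su^{-q}}{1-b-\gamma}\Big\rceil=(1+o(1))\frac{S\tau^{-q}}{1-b}.
\]
Then $S/\tau^2\le k_+\le4S$. We claim that $\E M_k\le(1-\gamma)k$ for all $k\ge k_+$.
\begin{itemize}
\item If $k\le4S$, then $t_k-u\ge\sqrt\tau-2$, and $x\phi(x)\le e^{-\tau/4}\le u^{-2}$ for $x\ge\sqrt\tau-2$. So \eqref{count} and \eqref{sparse} give $\E M_k\le bk+Su^{-q}\le(1-\gamma)k$.
\item If $k>4S$, the same two inequalities with $1$ in place of $u$ give $\E M_k\le bk+S\le3k/4$.
\end{itemize}
As $M_k$ is a sum of independent indicators, $P(M_k\ge k)\le z^{-k}e^{(z-1)\E M_k}$ for $z\ge1$. With $z=1/(1-\gamma)$, this is at most $\big((1-\gamma)e^\gamma\big)^k\le e^{-\gamma^2k/2}$. Finally $\gamma^2k_+\ge S/\tau^3\ge(\log p)^{3/2}/3$, so
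\[
P(\hat k\ge k_+)\le p\,e^{-\gamma^2k_+/2}\le p^{-2}.
\]

\noindent\emph{The selected coordinates.}
If $\hat k<k_+$, every selected coordinate satisfies $|y_i|\ge t_{\hat k}\ge t_{k_+}$. Hence
\[
\sum_{i\in\hat I}\xi_i^2\le\sum_i\xi_i^2\one\{|y_i|\ge t_{k_+}\}+\|\xi\|^2\one\{\hat k\ge k_+\}.
\]
Since $\E\|\xi\|^4\le3p^2$, the last term has mean at most $\sqrt3$ by the Cauchy--Schwarz inequality. By \eqref{keep}, \eqref{sparse} and \eqref{location},
\begin{equation}\label{variance}
\E\sum_{i\in\hat I}\xi_i^2\le(t_{k_+}^2+2)\,bk_++S+\sqrt3=\Big(\frac b{1-b}+o(1)\Big)S\tau^{2-q}.
\end{equation}
Adding \eqref{bias} and \eqref{variance} gives \eqref{goal}, and the theorem is proved. \qed

\subsection{Proof of Lemmas \ref{geom} and \ref{coord}}

Both lemmas come from Taylor's formula in the form
\begin{equation}\label{taylor}
f(x+e)+f(x-e)\le2f(x)+e^2\sup_{|z-x|\le|e|}f''(z).
\end{equation}

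\begin{proof}[Proof of Lemma \ref{geom}]
Suppose $v\ne0$. Let $\alpha$ be the angle between $v$ and $\theta$, and put $d=\Delta/2$ and $h=d\cos\alpha$. The variable $\langle\hat F_{10},X-\hat s_{10}\rangle/\|v\|$ has law $\mathcal N(h-d_0,1)$ under $P_1$ and $\mathcal N(-h-d_0,1)$ under $P_0$. Since $\Phi''\le1/4$, \eqref{taylor} gives
\begin{equation}\label{exact}
\Cc(g)=\tfrac12\big(\Phi(-h+d_0)+\Phi(-h-d_0)\big)\le\Phi(-h)+d_0^2/8 .
\end{equation}
The same formula gives $\Cc^*=\Phi(-d)$. Now $\Phi(-h)-\Phi(-d)\le(d-h)/\sqrt{2\pi}$, and
\[
d-h=\frac1{4\Delta}\Big\|\frac{\Delta v}{\|v\|}-\theta\Big\|^2
\le\frac{\big(\big|\Delta-\|v\|\big|+\|v-\theta\|\big)^2}{4\Delta}\le\frac{\|v-\theta\|^2}\Delta .
\]
If $v=0$, then $g$ is constant and $\Cc(g)-\Cc^*=\Phi(0)-\Phi(-d)\le\Delta/\sqrt{2\pi}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{coord}]
If $|y|\le t$, then $|a|\le t+|\xi|$. As $\E(t+|\xi|)^2\le(t+1)^2$, this gives \eqref{miss}.

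The left sides of \eqref{keep} and \eqref{count} are at most $1$, and each has the form $f(t+a)+f(t-a)$, so \eqref{taylor} applies. For \eqref{keep}, take $f(x)=\int_x^\infty z^2\phi(z)\,dz$. Then $f''(x)=(x^3-2x)\phi(x)\le1$, and
\[
2f(t)=2t\phi(t)+G(t)\le(t^2+2)G(t)
\]
by Mills' inequality $t\phi(t)\le(1+t^2)\Phi(-t)$. For \eqref{count}, we may assume $|a|\le u$. Take $f(x)=\Phi(-x)$, for which $f''(x)=x\phi(x)\le u^{-2}$ when $x\ge t-|a|$.
\end{proof}

\noindent\textbf{Comment.} Although we do not need them, \eqref{exact} also gives both angle bounds of \cite[Theorem 5.1]{Gir}. Let $\xi\sim\mathcal N(0,1)$ and note that $d-h=\Delta(1-\cos\alpha)/2$. Among intervals of a given length, the centred one has the largest Gaussian mass. Hence $\Cc(g)-\Cc^*\le P(|\xi|\le d-h)+d_0^2/8$. For the same reason, $\Cc(g)=\frac12-\frac12\int_{d_0-h}^{d_0+h}\phi\ge\Phi(-\max(h,0))$, and so
\[
\Cc(g)-\Cc^*\ge\tfrac12(d-h)\phi(d)\ge\tfrac12P(0<\xi\le d-h)\,e^{-\Delta^2/8}.
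\]

\subsection{Proof of Proposition \ref{neg}}

\emph{Point 1.} Here $N\sim n/8$. For $i\ge2$, the events $\{V_i\le2,\ |\bar m_{10}[i]|>2\sqrt{\log(p)/n}\}$ are independent, and each has probability at least $\frac12G\big(2\sqrt{N\log(p)/n}\big)=p^{-1/4+o(1)}$. For large $p$ we have $t_1\le2\sqrt{\log p}$, so on such an event both procedures select $i$, and $v_i^2\ge\log(p)/n$. Thus $\|v\|^2\ge p^{3/4+o(1)}/n\to\infty$ with probability tending to one, even if one coordinate is discarded. Since $v_1$ is bounded in probability, $h=v_1/(2\|v\|)\to0$ in probability. By \eqref{exact}, $|\Cc(g)-1/2|\le|h|$, and the claim follows.

\medskip\noindent\emph{Point 2.} If $\hat k=k+1\ge2$, then at least $k$ of the coordinates $i\ge2$ satisfy $|T_i|\ge t_{k+1}$. Therefore
\[
P(\hat k\ge2)\le\sum_{k\ge1}\frac{p^k}{k!}\Big(\frac{k+1}{10p}\Big)^k\le\sum_{k\ge1}(e/10)^k<\frac12 .
\]
When $\hat k\le1$, discarding the last discovery leaves $\hat F_{10}=0$, and $g$ is constant. \qed

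\end{document}
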